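# How Far Can LIME's Kernel Be Absorbed? A Fourth-Root Threshold for Linear ℓ₁ Embeddings under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

GLIME speeds up LIME by moving the locality kernel into the sampling distribution. This reformulation is valid for every kernel, but it helps only if the new distribution can be sampled. We determine its worst-case cost for uniform binary masks $z$ on $d$ features and the kernel $\exp(-\|V(\mathbf 1-z)\|_1/\sigma)$. Here $\sigma\ge1$, and $V$ is a linear encoder whose columns have $\ell_1$ norm at most one. Weighting uniform samples can inflate the second moment by $e^{\Theta(d/\sigma^2)}$. We construct an equivalent formulation that samples the target and approximates the explanation in time $e^{O(d/\sigma^4)}$, up to polynomial factors. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), no algorithm improves this exponent by more than a constant factor when $d/\sigma^4=\omega(\log d)$. Under that hypothesis, polynomial time therefore begins at width of order $(d/\log d)^{1/4}$. For widths up to $d^{1/4-\gamma}$, with any fixed $\gamma>0$, even the sign of one large attribution is NP-hard to determine.

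## 1 Introduction

Which perturbed images should count as close to the image being explained? Once that is decided, can they be drawn efficiently? LIME [19] answers the first question with a kernel and avoids the second. It draws masks uniformly, weights them, and fits a linear model to the predictions.

Tan, Tian and Li [22] observed that almost all of these weights are negligible. Their framework, GLIME, samples in proportion to the kernel instead. For LIME's kernel this gives a product distribution, GLIME-Binomial, and an exponentially better sample bound. They also show that any weighting function can be removed in this way. Their framework includes ALIME [20], whose kernel they write as the exponential of minus an $\ell_1$ distance between embeddings.

We ask how far the speedup extends to such kernels. The question is already nontrivial for linear encoders, such as wavelet transforms, image gradients and linear auto-encoders. The effects of removing two features can then cancel, so the absorbed distribution is no longer a product.

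Our results concern uniform binary masks and widths $\sigma\ge1$, in units where changing one feature moves the embedding by at most one.

- **An improved sampler.** For every linear encoder, we sample the absorbed distribution and approximate the explanation in time $e^{O(d/\sigma^4)}$, up to polynomial factors. The number of model queries is polynomial (Theorem 4.1 and Corollary 4.2).
- **A matching lower bound.** We encode a 3-CNF formula in a linear encoder with $O(\sigma^4)$ features per clause. This gives NP-hardness for $\sigma\le d^{1/4-\gamma}$. Under randomized Gap-ETH, it gives a time bound of $e^{\Omega(d/\sigma^4)}$ when $d/\sigma^4=\omega(\log d)$ (Theorem 4.3 and Corollary 4.4).
- **A limit for black-box encoders.** If the encoder may be nonlinear and can only be evaluated, sampling unconditionally needs $e^{\Omega(d/\sigma^2)}$ evaluations once $d/\sigma^2$ is large (Proposition 4.5).

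## 2 Preliminary

### 2.1 Notations

A mask is a vector $z\in\{0,1\}^d$, and $y=\mathbf 1-z$ records the removed features. We write $y^i$ for $y$ with coordinate $i$ flipped, and $\nabla_iF(y)=F(y^i)-F(y)$. The prediction on the masked input is $f(z)\in[0,1]$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.2 A brief introduction to kernel absorption

A masked image is an affine function of its mask. Under a linear encoder, its embedding therefore differs from that of the original image by $Vy$ for some matrix $V$. We call $V$ *normalized* if every column has $\ell_1$ norm at most one. This only fixes the unit of the width $\sigma$. Put

$$
\phi(y)=\frac{\|Vy\|_1}{\sigma},\qquad \pi=e^{-\phi},\qquad \mu(y)=\frac{\pi(y)}{\sum_{y'}\pi(y')}.
$$

The case $V=I$ is LIME's kernel, with our $\sigma$ equal to the $\sigma^2$ of [22].

The explanation $w$ is the slope of the weighted least-squares fit:

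$$
(w_0,w)=\arg\min_{v_0,v}\ \mathbb E_{\rm Uni}\big[\pi\,(f(z)-v_0-v^\top z)^2\big]
=\arg\min_{v_0,v}\ \mathbb E_{\mu}\big[(f(z)-v_0-v^\top z)^2\big]. \tag{1}
$$

The second equality is GLIME's reformulation. Appendix A.1 treats the fit without an intercept. We study two tasks, given $V$ and $\sigma$.

**Sampling.** Output a mask whose law is within total variation distance $\delta$ of $\mu$.

**Explaining.** Given query access to $f$, output $\hat w$ with $\|\hat w-w\|_2\le\epsilon$ with probability at least $1-\delta$.

### 2.3 Weighting is efficient only for wide kernels

The ratio $\mathbb E\pi^2/(\mathbb E\pi)^2$ is the usual measure of how many weighted samples are worth one sample from the target. For $V=I$ it equals

$$\big(1+\tanh^2\tfrac1{2\sigma}\big)^d=e^{\Theta(d/\sigma^2)}.$$

For every normalized $V$ it is at most $e^{d/(2\sigma^2)}$, by the bounded differences inequality. In the worst case, it is thus polynomial only when $\sigma=\Omega(\sqrt{d/\log d})$.

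Pointwise criteria for rapid mixing, such as the Hessian condition of [1], do not improve on this. For the single term $|\sum_i(-1)^iy_i|/\sigma$, the discrete Hessian at the kink has operator norm of order $d/\sigma$.

## 3 A partial absorption of the kernel

We round off each absolute value in $\phi$, absorb the rounded kernel, and keep the difference as a weight. The rounding must be strong enough to remove bottlenecks and weak enough to leave a small weight.

### 3.1 The definition of the smoothed kernel

Fix a real parameter $K\ge1$ and a nonzero row $a$ of $V/\sigma$. List the absolute values of its nonzero entries as $\beta_1\ge\beta_2\ge\cdots$, and put

$$A=\sum_j\beta_j,\qquad \theta_j(\ell)=\min\{1,\beta_j/\ell\}.$$

**Base scale.** If the row has more than $K$ nonzero entries, choose $\eta>0$ with $\sum_j\theta_j(\eta)^2=K$. Otherwise put $\eta=AK^{-3/2}$. In both cases

$$\eta\le A/K,\qquad \sum_j\theta_j(\ell)^2\le K\quad\text{for all }\ell\ge\eta. \tag{2}$$

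**Three kinds of entries.** Call index $i$ *small* if $\beta_i\le\eta$, *medium* if $\eta<\beta_i\le A/K$, and *large* otherwise. By (2), at most $K$ indices are not small. For each of them, let $n_i$ count the non-small indices $j$ with $\beta_j\ge\beta_i/2$. Then $i\le n_i\le K$.

**Mixture of scales.** Each medium index $k$ receives the scale $\ell_k=\beta_k$ and the weight $\omega_k=1/(4\sqrt{n_kK})$. These weights sum to at most $1/2$, since $n_k\ge k$. An extra index $*$ receives the scale $\ell_*=\eta$ and the remaining weight, so that the total is one. Define

$$\rho_a(x)=\sum_{k}\omega_k\,\ell_k\ln\big(2\cosh(x/\ell_k)\big). \tag{3}$$

This function is convex, 1-Lipschitz, and at least $|x|$.

### 3.2 An equivalent formulation with a residual weight

Summing over the nonzero rows of $V/\sigma$, set

$$\psi(y)=\sum_a\rho_a(a^\top y),\qquad \nu\propto e^{-\psi},\qquad D=\psi-\phi\ge0 .$$

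Since $e^D\nu\propto\mu$, sampling from $\nu$ with weight $e^D$ defines the same explanation as (1).

To sample $\nu$ we use the *flip chain*. It picks $i$ uniformly and flips coordinate $i$ with probability $\frac14e^{-\nabla_i\psi/2}$. It never queries the model.

## 4 The cost of absorbing the kernel

### 4.1 Partial absorption lowers the exponent to $d/\sigma^4$

Our first theorem shows that the smoothing meets both requirements (see Appendices B.1–B.3 for the proof).

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $V$ be normalized, $\sigma\ge1/c_0$ and $K=(c_0\sigma)^2$. Then the flip chain has spectral gap at least $1/(8d)$, and*

$$\frac{\mathbb E_\nu e^{2D}}{(\mathbb E_\nu e^{D})^2}\le\mathbb E_\mu e^{D}\le e^{C_0d/\sigma^4}.$$

There is no assumption on the rank, sparsity or number of rows of $V$. Rejection sampling now removes the residual weight (see Appendix B.4).

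**Corollary 4.2.** *For every normalized $V$ and $\sigma\ge1$, both tasks can be solved in time $e^{Cd/\sigma^4}$ times a polynomial in the input size, $1/\epsilon$ and $1/\delta$. Explaining uses $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ model queries.*

### 4.2 The exponent is optimal under Gap-ETH

In $\alpha$-Gap-3SAT we are given a 3-CNF formula with $m$ clauses. It is either satisfiable, or every assignment violates at least $\alpha m$ clauses, and we must decide which. The PCP theorem [2] says that this is NP-hard for some $\alpha>0$. Randomized Gap-ETH [5, 14] asserts that, for some $\alpha,c>0$, no bounded-error algorithm solves it in time $O(2^{cm})$.

**Theorem 4.3.** *For every $\alpha>0$ there is a constant $C_\alpha$ with the following property. Given an $\alpha$-Gap-3SAT instance with $m$ clauses and integers $\sigma\ge1$ and $d\ge C_\alpha m\sigma^4$, one can construct in time $\mathrm{poly}(d)$ a normalized rational $V$ and Boolean circuits $\chi,f$ on $d$ features such that:*

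1. *if the formula is satisfiable, then $\mu(\chi=1)\ge0.99$ and $w_1\ge0.98$;*
2. *otherwise $\chi\equiv0$ and $w_1=-1$.*

**Where the fourth power comes from.** For a bit $y_i$ and $t\in[0,1]$, we have $|y_i-t|=y_i+t-2y_it$. Summing out $y_i$ leaves a double well in $t$, with depth of order $\sigma^{-2}$. About $\sigma^2$ such rows make $t$ behave like a Boolean variable. Normalization then limits each feature's coefficient in $t$ to about $\sigma^{-2}$. So about $\sigma^4$ features are needed for $t$ to reach both wells. Appendix B.5 makes this precise and derives the following consequence.

**Corollary 4.4.** *Let $\sigma(d)$ be a nondecreasing positive integer function computable in time $\mathrm{poly}(d)$. Consider either task for normalized encoders of size $\mathrm{poly}(d)$, at width $\sigma(d)$ and with $\epsilon=\delta=1/4$.*

1. *If $\sigma(d)\le d^{1/4-\gamma}$ for a fixed $\gamma>0$, there is no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
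2. *Under randomized Gap-ETH there is an absolute $c>0$ such that, if $d/\sigma(d)^4=\omega(\log d)$, there is no algorithm running in time $\mathrm{poly}(d)\,e^{cd/\sigma(d)^4}$.*

The bound on explaining covers every method, including methods that never sample and methods that read the circuit for $f$.

### 4.3 Black-box nonlinear encoders allow no such gain

Our algorithm uses the matrix $V$. Without such structure, the exponent $d/\sigma^2$ of plain weighting is necessary (see Appendix B.6).

**Proposition 4.5.** *There is $c>0$ such that the following holds for $\sigma\ge1$ and $d/\sigma^2\ge1/c$. Suppose that, for every $h:\{0,1\}^d\to\mathbb R$ with all $|\nabla_ih|\le1$, an algorithm samples within total variation $1/4$ of the law proportional to $e^{-|h(y)-h(0)|/\sigma}$. If it accesses $h$ only by evaluation, it needs at least $e^{cd/\sigma^2}$ evaluations in the worst case.*

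## 5 Related work

**Sample complexity of local explanations.** Garreau and Mardaoui [9] prove concentration for image LIME, and GLIME [22] improves the bound by changing the sampler. In both analyses the masks are easy to generate. Karakaya and Ercetin [11] give information-theoretic limits on masking queries, and Chatterjee and Diaconis [4] characterize the sample size of importance sampling. Our main lower bound concerns computation and holds where polynomially many model queries suffice.

**Sampling on the hypercube.** The closest results concern quadratic potentials. Glauber dynamics mixes rapidly when the interaction matrix has spectral width below one [6], and sampling is NP-hard above that width [8]. Further results cover a negative outlier [16] and a pairwise model for vector balancing [10]. Koehler, Lee and Risteski [12] combine a rapidly mixing proposal with rejection sampling, as we do, and prove hardness for one very large negative eigenvalue. These results do not cover sums of absolute values. We know of no earlier upper or lower bound with exponent $d/\sigma^4$.

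**Tools.** The function $\ell\ln(2\cosh(x/\ell))$ is a standard smoothing [17]. Identity (10) is a discrete Bochner identity in the sense of Boudou, Caputo, Dai Pra and Posta [3]. Lemma B.1 is a weighted version of the square-root bound on the total influence of monotone functions [18], and (7) is a Littlewood–Offord estimate [7]. Using two-phase gadgets as Boolean variables follows Sly [21] and Galanis, Kalavasis and Kandiros [8]. Proposition 4.5 is a standard hidden-region argument; compare [15]. The new ingredients are the mixture (3), its curvature estimate, and the gadget.

## 6 Conclusion

For binary masks and normalized linear $\ell_1$ embeddings, partial absorption lowers the worst-case exponent from $d/\sigma^2$ to $d/\sigma^4$. Under randomized Gap-ETH this is the limit, up to a constant in the exponent and polynomial factors. GLIME-Binomial escapes the lower bound because its kernel factorizes.

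The results are asymptotic. We have not optimized the constants or run experiments, and the hard encoders are constructed rather than trained.

## A More discussions

### A.1 Fitting without an intercept

The objective displayed in [22] has no intercept. Corollaries 4.2 and 4.4 also hold when the intercept is removed from (1).

Write $\bar z=\mathbb E_\mu z$ and $\Sigma=\mathrm{Cov}_\mu(z)$. The algorithm is unaffected, because $\mathbb E_\mu zz^\top\succeq\Sigma$.

For the lower bound, put $q=\bar z^\top\Sigma^{-1}\bar z$. Removing the intercept changes the slope by $w_0\Sigma^{-1}\bar z/(1+q)$. Since $w^\top\Sigma w\le\mathrm{Var}f\le1/4$, we have $|w_0|\le1+\sqrt q/2$. The construction in Appendix B.5 has at least 100 features that are independent fair bits, including feature 1. Hence $q\ge100$ and $(\Sigma^{-1}\bar z)_1=2$. The first attribution changes by at most $(2+\sqrt q)/(1+q)<0.12$, so an estimate with error $1/4$ still decides the formula.

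## B Proofs

### B.1 A weighted anti-concentration inequality

Fix $K\ge1$. Call a positive probability distribution $P$ on the cube *flat* if $|\nabla_j\ln P|\le K^{-1/2}$ for all $j$. For a function $U$ on the cube, put

$$\mathcal N_P(U)=\mathbb E_PU^2+\sum_j\mathbb E_P(\nabla_jU)^2 .$$

For $G\ge0$, let $[G]$ be the least constant such that

$$\mathbb E_P[GU^2]\le[G]\,\mathcal N_P(U)\quad\text{for all }U\text{ and all flat }P.$$

This quantity is monotone, subadditive and positively homogeneous. Also $[1]\le1$, and $\mathbb E_PG\le[G]$ for flat $P$.

Fix a row $a$ and write $x=a^\top y$. Flipping coordinate $j$ adds $b_j=a_j(1-2y_j)$ to $x$.

**Lemma B.1.** *Let $T:\mathbb R\to[-1,1]$ be nondecreasing. Let $\lambda\in[0,1]^d$ satisfy $\Lambda:=\sum_j\lambda_j\le K$. Then*

$$\Big[\sum_j\lambda_j|\nabla_jT(x)|\Big]\le10\sqrt\Lambda .$$

*Proof.* Assume $\Lambda>0$. Fix $U$ and a flat $P$, and write $h=U\sqrt P$ and $\mathcal N=\mathcal N_P(U)$. Norms refer to counting measure.

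Since $\nabla_jh=\sqrt{P(y^j)}\,\nabla_jU+U\nabla_j\sqrt P$,

$$\|\nabla_jh\|^2\le2\,\mathbb E_P(\nabla_jU)^2+2K^{-1}\mathbb E_PU^2 .$$

Thus $\sum_j\lambda_j\|\nabla_jh\|^2\le2\mathcal N$, and also $\|h\|^2\le\mathcal N$. Cauchy–Schwarz gives

$$\sum_j\lambda_j\sum_y|\nabla_j(h^2)|\le2\|h\|\sum_j\lambda_j\|\nabla_jh\|\le3\sqrt\Lambda\,\mathcal N .$$

Let $s_j=\mathrm{sgn}(a_j)(1-2y_j)$, with $\mathrm{sgn}(0)=1$, and let $Z=\sum_j\lambda_js_j$. For any $g$, the substitution $y\mapsto y^j$ yields

$$\sum_ys_j(\nabla_jg)h^2=-\sum_ys_j\,g\,\big(2h^2+\nabla_j(h^2)\big).$$

Therefore, whenever $|g|\le1$,

$$\Big|\sum_j\lambda_j\sum_ys_j(\nabla_jg)h^2+2\sum_ygZh^2\Big|\le3\sqrt\Lambda\,\mathcal N. \tag{4}$$

First take $g$ to be $Z/\sqrt\Lambda$ clipped to $[-1,1]$. Then $|\nabla_jg|\le2/\sqrt\Lambda$ and $gZ\ge|Z|-\sqrt\Lambda$. So (4) gives $2\sum_y|Z|h^2\le7\sqrt\Lambda\,\mathcal N$.

Now take $g=T(x)$. Monotonicity gives $s_j\nabla_jg=|\nabla_jg|$, and (4) proves the lemma. ∎

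**Consequences.** Let $S(t)=\operatorname{sech}^2t$. We use the elementary bounds

$$e^{-2|t|}\le S(t),\qquad |S'|\le2S,\qquad |S''|\le4S,\qquad S(t+u)\le e^{2|u|}S(t).$$

For $\ell>0$, real $t$ and $|b|=\beta_j$,

$$c\,\theta_j(\ell)\,S\Big(\frac t\ell\Big)\le\Big|\tanh\frac{t+b}\ell-\tanh\frac t\ell\Big|\le C\,\theta_j(\ell)\,S\Big(\frac t{\max\{\beta_j,\ell\}}\Big). \tag{5}$$

The lower bound follows by integrating $S$ over an interval of length $\theta_j(\ell)$ adjacent to $t/\ell$. The same integration gives the upper bound when $\beta_j\le\ell$. When $\beta_j>\ell$, the upper bound is trivial for $|t|\le\beta_j$. For $|t|>\beta_j$, the difference is at most $2e^{-2(|t|-\beta_j)/\ell}\le2e^2S(t/\beta_j)$.

Combining (5) with Lemma B.1 gives, for every constant shift $u$,

$$\Big(\sum_j\lambda_j\theta_j(\ell)\Big)\Big[S\Big(\frac{x+u}\ell\Big)\Big]\le C\sqrt\Lambda. \tag{6}$$

In particular, if $1\le n\le K$ and at least $n$ entries satisfy $\beta_j\ge\ell/2$, then

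$$\Big[S\Big(\frac{x+u}\ell\Big)\Big]\le\frac C{\sqrt n}. \tag{7}$$

### B.2 Estimates for one row

Relabel the coordinates so that $|a_i|=\beta_i$. Zero entries play no role. For $i\ne j$, put $H_{ij}=\nabla_i\nabla_j\rho_a(x)$.

**Lemma B.2.**

1. *$[\rho_a(x)-|x|]\le CAK^{-3/2}$.*
2. *$\big(\sum_{j\ne i}H_{ij}^2\big)^{1/2}\le2\beta_i\sqrt K$ at every $y$.*
3. *There are functions $G_i\ge0$ with $[G_i]\le C\sqrt K$ such that, at every $y$ and for every real vector $v$,*

$$\sum_{i\ne j}H_{ij}v_iv_j\ge-\sum_i\beta_iG_i\,v_i^2 .$$

*Proof.* For non-small $i$, put $S_i=S(x/\beta_i)$. Then (7) gives $[S_i]\le C/\sqrt{n_i}$.

The non-small indices with $\beta_i$ in a given interval $(t/2,t]$ satisfy $\sum1/n_i\le1$, because each $n_i$ counts all of them. Summing over dyadic intervals gives

$$\sum_{i\text{ medium}}\frac{\beta_i}{n_i}\le\frac{2A}K,\qquad\sum_{i\text{ large}}\frac1{\beta_in_i}\le\frac{2K}A. \tag{8}$$

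**Part 1.** Since $\ln(1+e^{-2|t|})\le S(t)$,

$$\rho_a(x)-|x|\le\sum_k\omega_k\ell_kS(x/\ell_k).$$

By (8), the medium terms have total bracket at most $CK^{-1/2}\sum_k\beta_k/n_k\le CAK^{-3/2}$.

It remains to bound $\eta\,[S(x/\eta)]$. This is immediate if the row has at most $K$ nonzero entries. Otherwise let $\Theta=\sum_j\theta_j(\eta)$, so that $K\le\Theta\le A/\eta$. Apply (6) with $\lambda_j=K\theta_j(\eta)/\Theta$. Here $\Lambda=K$ and $\sum_j\lambda_j\theta_j(\eta)=K^2/\Theta$. Hence

$$\eta\,[S(x/\eta)]\le C\eta\Theta K^{-3/2}\le CAK^{-3/2}.$$

**Part 2.** We have $|\rho_a'|\le1$ and $0\le\rho_a''\le1/\eta$. Thus $|H_{ij}|\le2\beta_i\theta_j(\eta)$, and (2) applies.

**Part 3.** Call an expression $\sum_i\beta_iG_iv_i^2$ *admissible* if the $G_i\ge0$ do not depend on $v$ and $[G_i]\le C\sqrt K$. Admissibility is preserved by adding a bounded number of expressions, and by averaging with the weights $\omega_k$.

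Put $T_k(t)=\tanh(t/\ell_k)$, and define for all $i,j$

$$H^k_{ij}=\int_0^{b_i}\!\!\int_0^{b_j}T_k'(x+t+t')\,dt'\,dt .$$

Then $H_{ij}=\sum_k\omega_kH^k_{ij}$ for $i\ne j$, and $|H^k_{ii}|\le2\beta_i$.

Let $J_k=\{j:j>k\}$ for medium $k$, and let $J_*$ be the set of small indices. Indices in $J_k$ have $\beta_j\le\ell_k$. Indices outside $J_k$ are non-small and have $\beta_i\ge\ell_k$. Put $X_k=\sum_{j\in J_k}b_jv_j$. We divide the triples $(k,i,j)$ with $i<j$ into three classes.

*Class I: $i\in J_k$, and hence $j\in J_k$.* Write $\ell=\ell_k$ and $\kappa=T_k'$. For $|t|,|t'|\le\ell$, the bounds on $S'$ and $S''$ give

$$\kappa(x+t+t')=\kappa(x)+e(t)+e(t')+O\big(\kappa(x)|tt'|/\ell^2\big),$$

where $e(t)=\kappa(x+t)-\kappa(x)=O(\kappa(x)|t|/\ell)$. Integrate, and put $Y=\sum_{j\in J_k}\beta_j^2|v_j|/\ell$. Then

$$\sum_{i,j\in J_k}H^k_{ij}v_iv_j\ge\kappa(x)\big(X_k^2-C|X_k|Y-CY^2\big)\ge\tfrac12\kappa(x)X_k^2-C\kappa(x)Y^2 .$$

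By Cauchy–Schwarz,

$$\kappa(x)Y^2\le S(x/\ell)\Big(\sum_j\theta_j(\ell)^3\Big)\sum_j\beta_jv_j^2 .$$

This is admissible, by (2) and (6) with $\lambda_j=\theta_j(\ell)^2$. Removing the diagonal costs at most $2\sum_j\beta_jv_j^2$, which is also admissible. Up to an admissible error, Class I therefore contributes at least

$$\sum_{k\text{ medium}}\frac{\omega_kS_k}{2\beta_k}X_k^2. \tag{9}$$

*Class II: $i$ is medium and $i\notin J_k$.* Write

$$H^k_{ij}=\int_0^{b_j}\big(T_k(x+b_i+t)-T_k(x+t)\big)\,dt=b_j\big(T_k(x+b_i)-T_k(x)\big)+E^k_{ij}.$$

By (5), $|T_k(x+b_i)-T_k(x)|\le CS_i$. For fixed $i$, the main terms, summed over $j>i$ and the relevant $k$, contribute at least

$$-CS_i|v_iX_i|\ge-\frac{\omega_iS_i}{2\beta_i}X_i^2-C\beta_i\frac{S_i}{\omega_i}v_i^2 .$$

The first term cancels the $i$-th term of (9). The second is admissible because $[S_i]/\omega_i\le C\sqrt K$.

For the remainders, fix $k$ and write $\theta_j=\theta_j(\ell_k)$. Monotonicity of $T_k$ gives $|E^k_{ij}|\le\beta_jM_{ij}$, where

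$$M_{ij}=\sum_{u\in\{0,\beta_i,-\beta_i\}}|T_k(x+u+b_j)-T_k(x+u)| .$$

Use $2|v_iv_j|\le\theta_jv_i^2+v_j^2/\theta_j$.

- We have $\beta_j\le\beta_i\theta_j$, because $\beta_i\ge\max\{\beta_j,\ell_k\}$. So the coefficient of $v_i^2$ is at most $\beta_i\sum_j\theta_j^2M_{ij}$. Lemma B.1 and (2) give $[\sum_j\theta_j^2M_{ij}]\le C\sqrt K$.
- The coefficient of $v_j^2$ is at most $\beta_j\sum_iM_{ij}/\theta_j$. This sum has some number $n\le K$ of terms, and each of its indices satisfies $\beta_i\ge\max\{\beta_j,\ell_k\}$. By (5) and (7), each term has bracket at most $C/\sqrt n$. The total is at most $C\sqrt K$.

Hence the remainders are admissible.

*Class III: $i$ is large.* Here $\beta_i\ge\ell_k$ for every $k$. The integral formula of Class II and (5) give $|H^k_{ij}|\le C\beta_jS_i$. Use $2|v_iv_j|\le\gamma_iv_i^2+v_j^2/\gamma_i$ with $\gamma_i=\beta_i\sqrt{n_iK}/A$.

The coefficient of $v_i^2$ is at most $C\beta_i\sqrt{n_iK}\,S_i$, which is admissible. The coefficient of $v_j^2$ is at most $C\beta_j\sum_{i\text{ large}}S_i/\gamma_i$. By (8),

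$$\Big[\sum_{i\text{ large}}\frac{S_i}{\gamma_i}\Big]\le\frac{CA}{\sqrt K}\sum_{i\text{ large}}\frac1{\beta_in_i}\le C\sqrt K .$$

Adding the three classes proves Part 3. ∎

### B.3 Proof of Theorem 4.1

Take $c_0\le1/3$, so that $\sigma\ge3$ and $K^{-1/2}\ge3/\sigma$. Normalization gives $\sum_a|a_i|\le1/\sigma$ for each $i$. Hence $|\nabla_i\phi|$ and $|\nabla_i\psi|$ are at most $1/\sigma$, and $\nu$ is flat.

**Bounding the residual weight.** For $t\in[0,1]$, the distribution $\mu_t\propto e^{-\phi+tD}$ is flat. By Lemma B.2(1),

$$\frac{\mathrm d}{\mathrm dt}\ln\mathbb E_\mu e^{tD}=\mathbb E_{\mu_t}D\le CK^{-3/2}\sum_a\|a\|_1\le\frac{Cd}{c_0^3\sigma^4}.$$

Integrating over $t$ bounds $\mathbb E_\mu e^D$. The second-moment ratio in the theorem equals $\mathbb E_\mu e^D/\mathbb E_\nu e^D$, and this denominator is at least one.

**The Bochner identity.** Expectations below are under $\nu$. Put

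$$r_i=e^{-\nabla_i\psi/2},\qquad LF=\sum_ir_i\nabla_iF .$$

The flip chain is $I+L/(4d)$. It is reversible because $\nu(y)r_i(y)=\sqrt{\nu(y)\nu(y^i)}$.

For a function $F$, write $u_i=\nabla_iF$ and $v_i=r_iu_i$. Then $-\mathbb E[F\,LF]=\frac12\sum_i\mathbb E[r_iu_i^2]$. For $i\ne j$, put

$$\Delta_{ij}=\nabla_i\nabla_j\psi,\qquad R_{ij}=r_ir_je^{-\Delta_{ij}/4}.$$

All $r_i$ and $R_{ij}$ lie in $[1/2,2]$.

The product $\nu R_{ij}$ is the geometric mean of $\nu$ over the four corners of the square spanned by coordinates $i,j$. It is therefore constant on that square. The sum of $u_iu_j$ over the four corners is $(\nabla_i\nabla_jF)^2$. Consequently

$$\mathbb E(LF)^2=\sum_i\mathbb Ev_i^2+\frac14\sum_{i\ne j}\mathbb E\big[R_{ij}(\nabla_i\nabla_jF)^2\big]+\sum_{i\ne j}\mathbb E\big[(1-e^{-\Delta_{ij}/4})v_iv_j\big]. \tag{10}$$

**Bounding the last sum.** Summing Lemma B.2(2) over the rows gives

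$$\Big(\sum_{j\ne i}\Delta_{ij}^2\Big)^{1/2}\le\frac{2\sqrt K}\sigma=2c_0 .$$

Replacing $1-e^{-\Delta_{ij}/4}$ by $\Delta_{ij}/4$ therefore costs, pointwise, at most

$$\sum_{i\ne j}\Delta_{ij}^2|v_iv_j|\le4c_0^2\sum_iv_i^2 .$$

Summing Lemma B.2(3) over the rows gives

$$\sum_{i\ne j}\Delta_{ij}v_iv_j\ge-\sum_i\bar G_iv_i^2,\qquad[\bar G_i]\le C\sqrt K/\sigma=Cc_0 .$$

Since $v_i^2\le4u_i^2$ and $\nabla_iu_i=-2u_i$,

$$\mathbb E[\bar G_iv_i^2]\le Cc_0\,\mathcal N_\nu(u_i)=Cc_0\Big(5\,\mathbb Eu_i^2+\sum_{j\ne i}\mathbb E(\nabla_i\nabla_jF)^2\Big).$$

The constants $C$ do not depend on $c_0$. For sufficiently small $c_0$, the first two sums in (10) absorb these errors and leave

$$\mathbb E(LF)^2\ge\tfrac12\sum_i\mathbb Ev_i^2\ge-\tfrac12\,\mathbb E[F\,LF].$$

Applied to eigenfunctions, this shows that every nonzero eigenvalue of $-L$ is at least $1/2$. The flip chain is irreducible, so its gap is at least $1/(8d)$. ∎

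### B.4 Proof of Corollary 4.2

**Sampling.** If $\sigma<1/c_0$, enumerate the $2^d\le e^{d/(c_0\sigma)^4}$ masks. Suppose now that $\sigma\ge1/c_0$.

A lazy reversible chain with gap $g$ is within total variation $\xi$ of stationarity after $\lceil g^{-1}\ln(1/(\xi\nu_{\min}))\rceil$ steps [13, Chapter 12]. The flip chain is lazy, and $\nu_{\min}\ge(2e)^{-d}$. So $O(d(d+\ln(1/\xi)))$ steps suffice.

Put $M=3e^{C_0d/\sigma^4}/\delta$. Propose $y\sim\nu$ and accept with probability $\min\{1,e^{D(y)}/M\}$, which is at least $1/M$. The accepted law is proportional to $\mu\cdot\min\{1,Me^{-D}\}$. Its distance from $\mu$ is at most $\mu(e^D>M)\le\delta/3$, by Theorem 4.1 and Markov's inequality.

Allow $T=\lceil M\ln(3/\delta)\rceil$ proposals, each from an independent run with $\xi=\delta/(3T)$. Stopping early and using approximate proposals each add error at most $\delta/3$. All real quantities need only polynomially many bits of precision.

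**Explaining.** We have $w=\Sigma^{-1}\Gamma$, where $\Sigma=\mathrm{Cov}_\mu(z)$ and $\Gamma=\mathrm{Cov}_\mu(z,f)$. Since $\sigma\ge1$, each bit has conditional variance at least $1/6$ given the others. Hence $u^\top\Sigma u\ge\|u\|_\infty^2/6$ for all $u$, and $\|\Sigma^{-1}\|_{\rm op}\le6d$.

Suppose all entries of $\Sigma$ and $\Gamma$ are estimated within $\zeta\le1/(12d^2)$. The plug-in estimate then satisfies

$$\|\hat w-w\|_2\le12d\big(\sqrt d\,\zeta+d\zeta\|w\|_2\big)\le84\,d^{7/2}\zeta .$$

For $\epsilon\le1$, take $\zeta=\epsilon/(84d^{7/2})$. By Hoeffding's inequality, $O(\zeta^{-2}\ln(2d/\delta))$ independent samples suffice, each with total variation error $\zeta/10$. ∎

### B.5 Proof of Theorem 4.3 and Corollary 4.4

By repeating literals, assume that each clause has exactly three. Let variable $v$ occur $q_v\ge1$ times, so that $\sum_vq_v=3m$. Let $B\ge3$ be an integer depending only on $\alpha$, chosen below, and put $N=4B\sigma^2$.

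**Features.** Each literal occurrence $o$ receives $N^2$ *voter* features and $N$ *latch* features. Give its voters signs $\xi_i\in\{\pm1\}$ that sum to $N$. Each clause $j$ receives $N^2$ *unit* features. Define the linear forms

$$t_o=\frac1N\sum_{i\text{ voter of }o}\xi_iy_i,\qquad t_v=\frac1{q_v}\sum_{o\text{ occurrence of }v}t_o,\qquad u_j=\frac2{N^2}\sum_{i\text{ unit of }j}y_i .$$

Let $L_j$ be the sum, over the literals of clause $j$, of $t_v$ for a positive literal and $u_j-t_v$ for a negative one.

These features number at most $7mN^2=112B^2m\sigma^4$. Take $C_\alpha=112B^2+100$. The remaining features, at least 100 of them and including feature 1, get zero columns.

**Rows.** The coordinates of $Vy$ are

$$\tfrac12(y_i-t_v)\quad\text{for each latch }i\text{ belonging to variable }v,$$

$$\frac{B\sigma}{16}(L_j-u_j)\quad\text{and}\quad\frac{B\sigma}{16}(L_j-3u_j)\quad\text{for each clause }j .$$

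A latch column has $\ell_1$ norm $1/2$. A voter column has norm at most $1/2+B\sigma/(8N)$, and a unit column has norm at most $B\sigma/(2N^2)$. So $V$ is normalized.

**Summing out the latches.** Put $s=1/(2\sigma)$, so that $Ns^2=B$. Up to a constant factor, each latch of $v$ contributes $g(t_v)$, where

$$g(t)=\frac{e^{-s|t|}+e^{-s|1-t|}}{1+e^{-s}} .$$

Let $\Delta(t)$ be the distance from $t$ to $\{0,1\}$. Outside $[0,1]$ we have $-\ln g=s\Delta$. Inside,

$$-\ln g=\int_{s(1/2-\Delta)}^{s/2}\tanh r\,dr .$$

Since $r/2\le\tanh r\le r$ on $[0,1]$,

$$g(t)^N\le e^{-B\Delta(t)/8}\ \text{ for all }t,\qquad g(t)^N\ge e^{-B\Delta(t)/2}\ \text{ for }t\in[0,1]. \tag{11}$$

Relative to the uniform distribution, the voters and units have density proportional to

$$W=e^{-\mathcal H}\prod_vg(t_v)^{q_vN},\qquad\mathcal H=\frac B{16}\sum_j\big(|L_j-u_j|+|L_j-3u_j|-2\big).$$

**Decoding.** Round each $t_v$ to a nearest element of $\{0,1\}$, and let $\mathrm{viol}$ count the clauses violated by this assignment. When every $t_v$ is Boolean and every $u_j=1$, we have $\mathcal H=\frac B8\mathrm{viol}$. The triangle inequality therefore gives

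$$\Big|\mathcal H-\frac B8\,\mathrm{viol}\Big|\le\frac B8\sum_vq_v\Delta(t_v)+\frac B4\sum_j|u_j-1| . \tag{12}$$

**Bad assignments have little weight.** Under uniform masks, the $u_j-1$ are independent averages of $N^2$ fair signs. Hence

$$\mathbb E_{\rm Uni}\,e^{B|u_j-1|/4}\le2e^{B^2/(32N^2)}\le3 .$$

Combining (11) and (12),

$$\mathbb E_{\rm Uni}\big[W\,\mathbf 1\{\mathrm{viol}\ge\alpha m\}\big]\le3^me^{-B\alpha m/8}. \tag{13}$$

**A satisfying assignment has large weight.** Fix one. Consider the event that

- every $t_o$ lies in $[0,1]$, within $1/B$ of its variable's assigned value; and
- every $u_j$ satisfies $|u_j-1|\le2/N$.

Under uniform masks, $Nt_o$ is a shifted binomial variable with mean $N/2$ and standard deviation $N/2$. By Stirling's formula, each value in $\{0,\dots,N\}$ has probability at least $c_1/N$, for an absolute $c_1>0$. So each condition on $t_o$ has probability at least $c_1/B$. By Chebyshev's inequality, each condition on $u_j$ has probability at least $3/4$. All these conditions are independent.

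On this event, (11) and (12) give

$$-\ln W\le\Big(\frac B2+\frac B8\Big)\frac{3m}B+\frac{Bm}{2N}\le2m .$$

Thus $\mathbb E_{\rm Uni}W\ge(c_1/B)^{3m}(3/4)^me^{-2m}$. Dividing (13) by this bound,

$$\mu(\mathrm{viol}\ge\alpha m)\le\big(4e^2(B/c_1)^3e^{-B\alpha/8}\big)^m\le0.01,$$

once $B$ is large enough in terms of $\alpha$.

**The model.** Put $\chi=\mathbf 1\{\mathrm{viol}<\alpha m\}$ and $f(z)=\mathbf 1\{z_1=\chi\}$. For a satisfiable formula, we have shown that $\mu(\chi=1)\ge0.99$. Otherwise $\chi\equiv0$. Under $\mu$, feature 1 is a fair bit independent of all the others, so

$$w_1=\mathbb E_\mu[f\mid z_1=1]-\mathbb E_\mu[f\mid z_1=0]=2\mu(\chi=1)-1 .$$

This proves Theorem 4.3.

**Proof of the corollary.** An algorithm for either task decides the formula with bounded error: evaluate $\chi$ on the sample, or inspect the sign of $\hat w_1$. Given $m$, choose the least $d$ with $d/\sigma(d)^4\ge C_\alpha m$.

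In case 1, $d$ is polynomial in $m$, and the PCP theorem applies.

In case 2, minimality of $d$ and monotonicity of $\sigma$ give $d/\sigma(d)^4\le C_\alpha m+1$. Hence $\log d=o(m)$. The assumed algorithm would solve $\alpha$-Gap-3SAT in time $e^{cC_\alpha m+o(m)}$. For small enough $c$, this contradicts randomized Gap-ETH. ∎

### B.6 Proof of Proposition 4.5

Let $R=\gamma d/\sigma$ for a small absolute constant $\gamma\le1/16$. For $\xi\in\{\pm1\}^d$, put

$$Z_\xi(y)=\sum_i\xi_i\big(y_i-\tfrac12\big),\qquad h_\xi(y)=\min\big\{\|y\|_1,\ R,\ (2R-Z_\xi(y))_+\big\}.$$

Then $h_\xi(0)=0$ and $|\nabla_ih_\xi|\le1$.

The kernel equals one on $\{Z_\xi\ge2R\}$. By the standard lower bound on binomial tails, this set has uniform probability at least $c\,e^{-C\gamma^2d/\sigma^2}$. The set $\{Z_\xi\le R\}$ has total weight at most

$$e^{-R/\sigma}+\mathbb P_{\rm Uni}(\|y\|_1<R)\le e^{-\gamma d/\sigma^2}+e^{-d/8}.$$

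For small $\gamma$ and large $d/\sigma^2$, the target therefore gives mass at least $0.9$ to $\{Z_\xi>R\}$. Outside this set, $h_\xi$ equals the fixed function $\min\{\|y\|_1,R\}$.

Choose $\xi$ uniformly. By Hoeffding's inequality, any fixed point lies in $\{Z_\xi>R\}$ with probability at most $e^{-2R^2/d}$. Couple the algorithm with its run on the fixed function. With $q$ evaluations, it outputs a point of this set with probability at most $(q+1)e^{-2\gamma^2d/\sigma^2}$. Correctness requires this probability to be at least $0.65$, which proves the claim. ∎
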